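\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\braket}[1]{\left\langle #1\right\rangle}

\title{\textbf{Lata{\l}a's argument in finite dimensions: spread-out spin glasses in the strict de Almeida--Thouless region}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the Edwards--Anderson spin glass on $\Z^d$, $d\geq1$, at inverse temperature $\beta$ in a uniform field $h\neq0$. The couplings are Gaussian and of finite range, and their variance profile is the autocorrelation of a probability kernel spread over a scale $L$. Let $q$ be the replica-symmetric overlap of the SK model, and assume the strict de Almeida--Thouless condition
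\[
\alpha:=\beta^2\,\E\cosh^{-4}\!\left(h+\beta\sqrt q\,Z\right)<1,\qquad Z\sim N(0,1).
\]
We prove that for every sufficiently large \emph{fixed} $L$, all boundary conditions chosen independently of the couplings lead to the same infinite-volume state, and that this state has no spin-glass order. Its truncated correlations at distance $r$ are $O(e^{-r/(\log r)^{5d}})$ in mean square, and its overlap on $N$ sites has variance $O(N^{-1})$. As $L\to\infty$, the spin-glass susceptibility converges to $\alpha/(\beta^2(1-\alpha))$, which diverges on the de Almeida--Thouless line. The proof combines a localized quadratic-coupling argument with a finite-size criterion for spin glasses.
\end{abstract}

\section{Model and main result}

We consider the following finite-range spin glass. Let $|\cdot|$ be the supremum norm on $\Z^d$ and $\Lambda_n:=\{x:|x|\leq n\}$. Fix $M\geq1$. For an integer $L\geq1$, let $K$ be a function on $\Z^d$ with
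\begin{equation}\label{eq:kernel}
0\leq K\leq ML^{-d},\qquad \sum_xK(x)=1,\qquad K(x)=0\ \text{ for }|x|>L,
\end{equation}
for example the uniform distribution on $\Lambda_L$. Put
\[
K_{zx}:=K(x-z),\qquad S_{xy}:=\sum_zK_{zx}K_{zy}.
\]
Let $(g_{xy})$ be independent standard normals indexed by unordered pairs of distinct sites. For a finite $\Lambda\subset\Z^d$ and a boundary condition $\tau\in\{-1,0,1\}^{\Z^d\setminus\Lambda}$, the Hamiltonian of $\sigma\in\{-1,1\}^\Lambda$ is
\begin{equation}\label{eq:Hamiltonian}
H_\Lambda^\tau(\sigma):=\beta\sum_{\{x,y\}\cap\Lambda\neq\emptyset}\sqrt{S_{xy}}\,g_{xy}\sigma_x\sigma_y+h\sum_{x\in\Lambda}\sigma_x,
\qquad \sigma:=\tau\text{ outside }\Lambda .
\end{equation}
We write $\braket{\cdot}_\Lambda^\tau$ for the Gibbs expectation with weights $e^{H_\Lambda^\tau}$, and $\braket{\sigma_x;\sigma_y}$ for a Gibbs covariance. The overlap of two replicas on a finite set $A$ is
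\[
R_A:=\frac1{|A|}\sum_{x\in A}\sigma_x^1\sigma_x^2 .
\]
For $\beta>0$ and $h\neq0$, define $q\in(0,1)$ and $\alpha$ by
\begin{equation}\label{eq:q}
q=\E\tanh^2\!\left(h+\beta\sqrt q\,Z\right),\qquad
\alpha=\alpha(\beta,h):=\beta^2\,\E\sech^4\!\left(h+\beta\sqrt q\,Z\right),
\end{equation}
where $Z\sim N(0,1)$. The solution $q$ is unique \cite[Proposition~1.3.8]{Talagrand}.

For the SK model, de Almeida and Thouless \cite{AT} predicted that replica symmetry holds exactly when $\alpha\leq1$. Necessity was proved by Toninelli \cite{Toninelli} and sufficiency by Lopatto \cite{Lopatto}. Lata{\l}a's argument \cite[Section~1.4]{Talagrand} gives overlap variance $O(N^{-1})$ for $\beta<1/2$. Kusuoka and Nakajima \cite{KN1} extended this to $\beta^2q/\operatorname{arctanh}q<1$ by applying Gronwall's inequality to a quadratically coupled free energy (see also \cite{GT02}), and later treated the whole region $\alpha<1$ \cite{KN2}.

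Much less is known in finite dimensions. For positive semidefinite profiles, the free energy converges to that of the SK model as $L\to\infty$ \cite{GT03,FT}. There are analogous results for general sparse profiles when $\beta^2<\log2$ \cite{Hachem}, and for the nearest-neighbor model as $d\to\infty$ (see \cite{MMP} and the references there). In a Gaussian field and on the unstable side of the line, the susceptibility of the nearest-neighbor model grows faster than any power of $d$ \cite{LocalLaw}. Limit theorems of this kind cannot exclude a small amount of spin-glass order at every finite $L$ or $d$. The proofs of decay of correlations in the literature, such as \cite{FZ,DKP}, require sufficiently high temperature or sufficiently strong field.

We ask whether the mean-field stability condition alone forces a finite-range spin glass to be paramagnetic. It does, once the range is large enough.

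\begin{theorem}\label{thm:main}
Let $d\geq1$, $M\geq1$, $\beta>0$ and $h\neq0$, and suppose that $\alpha(\beta,h)<1$. There is $L_0=L_0(d,M,\beta,h)$ such that the following holds for every $L\geq L_0$ and every $K$ satisfying \eqref{eq:kernel}, with a constant $C_L=C_L(d,M,\beta,h)<\infty$.

Let $n\geq2$, let $\Lambda,\Lambda'\supset\Lambda_n$ be finite, let $\tau,\tau'$ be nonrandom boundary conditions, and let $F$ be a nonrandom function of the spins in $\Lambda_{n/4}$ with $|F|\leq1$. Then
\begin{equation}\label{eq:mixing}
\E\left(\braket{F}_\Lambda^\tau-\braket{F}_{\Lambda'}^{\tau'}\right)^2\leq C_L\exp\left(-\frac{n}{(\log n)^{5d}}\right).
\end{equation}
Consequently, for every nonrandom sequence $(\tau_n)$, the states $\braket{\cdot}_{\Lambda_n}^{\tau_n}$ converge almost surely to a state $\braket{\cdot}$ that does not depend on the sequence. With $q_L:=\E\braket{\sigma_0}^2$, this state satisfies
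\begin{equation}\label{eq:overlap}
\E\braket{\sigma_0;\sigma_x}^2\leq C_L\exp\left(-\frac{|x|}{(\log|x|)^{5d}}\right),
\qquad
\E\braket{(R_A-q_L)^2}\leq\frac{C_L}{|A|}
\end{equation}
for all $|x|\geq2$ and all finite nonempty $A\subset\Z^d$. Moreover,
\begin{equation}\label{eq:susceptibility}
|q_L-q|+\left|\sum_{x\in\Z^d}\E\braket{\sigma_0;\sigma_x}^2-\frac{\alpha}{\beta^2(1-\alpha)}\right|\leq L^{-d/21}.
\end{equation}
\end{theorem}

\begin{remark}
The region $\alpha<1$ contains points of arbitrarily low temperature. By \eqref{eq:susceptibility}, the spin-glass susceptibility is not bounded uniformly in $L$ on any neighborhood of a point of the line $\alpha=1$. In this sense the condition is sharp. No general converse holds at fixed $L$, since there is no phase transition when $d=1$.
\end{remark}

The theorem does not cover boundary conditions that depend on the couplings, so it does not assert uniqueness among all Gibbs measures. It does not treat the nearest-neighbor model or the case $\alpha\geq1$. We expect that the logarithm in \eqref{eq:mixing} can be removed.

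The proof has three parts. First, we localize the coupled free energy and the Gronwall argument of \cite{KN1}, uniformly in the boundary condition. Here we use the two-replica bound of Guerra and Talagrand (\cite{Guerra}, \cite[Chapter~13]{Talagrand}), an inequality from \cite{Lopatto}, and hole filling in the spirit of \cite{Widman}. Second, Talagrand's cavity method \cite[Sections~1.6 and~1.8]{Talagrand} shows that the influence of the boundary at distance of order $L\log^2L$ is smaller than any power of $L$. Third, we prove that polynomial smallness at one scale implies almost exponential decay at all larger scales. Unlike the criterion of \cite{DS}, this one involves no worst case over boundary configurations inside the expectation. It borrows the use of fractional moments from localization theory \cite{ASFH} and the use of Cauchy weights to estimate $\ell^1$ norms from \cite{Indyk}.

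\section{Proof of the main theorem}

By symmetry we take $h>0$. Constants $C,c>0$ depend only on $d,M,\beta,h$ unless stated otherwise, and $L$ is large. Set
\[
D:=L^d,\qquad n_0:=\lceil\log^2D\rceil,\qquad \eta:=D^{-1/20},\qquad B_r(x):=x+\Lambda_{2Lr},\qquad B_r:=B_r(0).
\]
Thus $rD\leq|B_r|\leq(5r)^dD$ for $r\geq1$.

We use a smart path with one parameter for each site. With independent standard normals $g_{z,xy}$ and $g_{z,x}$, put
\[
H_z(\sigma):=\frac{\beta}{\sqrt2}\sum_{x,y}\sqrt{K_{zx}K_{zy}}\,g_{z,xy}\sigma_x\sigma_y,
\qquad
Y_z(\sigma):=\beta\sqrt q\sum_x\sqrt{K_{zx}}\,g_{z,x}\sigma_x .
\]
Both involve only spins within distance $L$ of $z$ and have variance at most $\beta^2$. Let $t\in[0,1]^{\Z^d}$, let $R\geq1$ be an integer, and let $\Lambda\supset B_{R+2}$ be finite. Let $\rho:\{-1,1\}^\Lambda\to[0,\infty)$ be a nonrandom, nonzero weight that does not depend on the spins in $B_R$. The \emph{$R$-system} with parameter $t$ and weight $\rho$ is the Gibbs measure proportional to
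\begin{equation}\label{eq:system}
\rho(\sigma)\exp\Bigl(\sum_{z\in B_{R+1}}\bigl(\sqrt{t_z}\,H_z(\sigma)+\sqrt{1-t_z}\,Y_z(\sigma)\bigr)+h\sum_{x\in\Lambda}\sigma_x\Bigr).
\end{equation}
A \emph{pair of $R$-systems} consists of two such measures with the same $t$ and the same disorder, and with weights $\rho_1,\rho_2$. By adding independent spins we may assume that they have the same $\Lambda$. We will often use the following two facts.
\begin{itemize}
\item If $B_r(x)\subset B_R$, then conditionally on the disorder with index $z\notin B_{r+1}(x)$, an $R$-system is an $r$-system centered at $x$.
\item The pair couplings in $\sum_zH_z$ are independent with variances $\beta^2S_{xy}$, and we realize \eqref{eq:Hamiltonian} through them. If $\Lambda\supset B_{R+2}$, then conditionally on the disorder with index $z\notin B_{R+1}$, the state $\braket{\cdot}_\Lambda^\tau$ is an $R$-system with $t\equiv1$.
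\end{itemize}

For two replicas write
\[
u_z:=\sum_xK_{zx}\sigma_x^1\sigma_x^2,\qquad \cE_r=\cE_r(u):=\sum_{z\in B_r}(u_z-q)^2 .
\]
Let $Z_\rho(t)$ be the partition function of \eqref{eq:system}, let $\nu_t:=\E\braket{\cdot}_t$, and set
\[
\Phi_\rho(t):=\E\log Z_\rho(t)-\frac{\beta^2}4(1-q)^2\sum_{z\in B_{R+1}}t_z .
\]
Gaussian integration by parts gives
\begin{equation}\label{eq:Phi-derivative}
\partial_{t_z}\Phi_\rho(t)=-\frac{\beta^2}4\nu_t\left[(u_z-q)^2\right]\in[-\beta^2,0],\qquad z\in B_{R+1}.
\end{equation}

\subsection{Endpoint estimate}

We begin with the one-site inequality that takes the place of the Kearns--Saul inequality in \cite{KN1}. Let $a\in[0,2q]$ and $b,b'\geq0$ with $b+b'\leq1-q$. Let $(y_1,y_2)$ be Gaussian with means $h$, variances $\beta^2q$ and covariance $\beta^2(q-a)$. Let $\xi\sim N(0,\beta^2b)$ and $\xi'\sim N(0,\beta^2b')$ be independent of each other and of $(y_1,y_2)$, and let $\E_1$ integrate over $\xi,\xi'$. Put
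\begin{align*}
\Theta_\lambda(x_1,x_2)&:=\frac14\sum_{\epsilon_1,\epsilon_2=\pm1}e^{\epsilon_1x_1+\epsilon_2x_2+\lambda\epsilon_1\epsilon_2}
=\frac{e^\lambda}2\cosh(x_1+x_2)+\frac{e^{-\lambda}}2\cosh(x_1-x_2),\\
\Psi(\lambda;a,b,b')&:=2\,\E\log\E_1\Theta_\lambda(y_1+\xi+\xi',\,y_2+\xi-\xi')^{1/2}-\beta^2(b+b')-2\,\E\log\cosh y_1 .
\end{align*}

\begin{lemma}\label{lem:endpoint}
There are $\alpha_*\in(0,1)$ and $\lambda_0>0$ such that, for all $a,b,b'$ as above and $|\lambda|\leq\lambda_0$,
\[
\Psi(\lambda;a,b,b')\leq\lambda q+\alpha_*|\lambda|(a+b+b')+\frac{\lambda^2}2 .
\]
\end{lemma}

\begin{proof}
The derivative $\partial_\lambda^2\Psi$ is bounded by an averaged variance of $\epsilon_1\epsilon_2$, so it is at most $1$. Define
\[
f(b):=\E\frac{\E_1[\tanh^2(y_1+\xi)\cosh(y_1+\xi)]}{\E_1\cosh(y_1+\xi)} .
\]
Then $f(0)=q$, and the identity $\sech''=\sech-2\sech^3$ gives
\[
0<f'(b)=\beta^2\,\E\frac{\E_1\sech^3(y_1+\xi)}{\E_1\cosh(y_1+\xi)}<\beta^2(1-f(b))\leq\beta^2(1-q).
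\]
If $\beta^2(1-q)>1$, Lopatto proves that $f'(b)\leq\alpha e^{-\beta^2b/2}$ on $[0,1-q]$; see \cite[Proposition~5.3 and inequality~(18)]{Lopatto}. In all cases, therefore, $\alpha_*:=\max_{[0,1-q]}f'<1$. Note that $\alpha_*\geq f'(0)=\alpha$.

Suppose that $\lambda\geq0$. The kernel $\Theta_\lambda=\cosh\lambda\cosh x_1\cosh x_2+\sinh\lambda\sinh x_1\sinh x_2$ is positive semidefinite, so $\Theta_\lambda(x_1,x_2)^2\leq\Theta_\lambda(x_1,x_1)\Theta_\lambda(x_2,x_2)$. By the Cauchy--Schwarz inequality for $\E_1$,
\[
\Psi(\lambda;a,b,b')\leq\Psi(\lambda;0,b+b',0).
\]
At $\lambda=0$ the right-hand side vanishes and has derivative $f(b+b')\leq q+\alpha_*(b+b')$. This proves the claim for $\lambda\geq0$.

Suppose that $\lambda\leq0$. For $A,A'>0$, the function $\phi(x)=(A\cosh(2x+s)+A')^{1/2}$ satisfies
\begin{equation}\label{eq:phi}
\phi''=\phi+(A^2-A'^2)\phi^{-3}.
\end{equation}
As a function of $\xi$, $\Theta_\lambda^{1/2}$ has this form with $A\leq A'$. Hence $\E\phi(\xi)\leq e^{\beta^2b/2}\phi(0)$, and $\Psi(\lambda;a,b,b')\leq\Psi(\lambda;a,0,b')$. Applying \eqref{eq:phi} in the variable $\xi'$ gives
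\[
\partial_{b'}\Psi(\lambda;a,0,b')=\frac{\beta^2}4\,\E\left[\left(e^{-2\lambda}-e^{2\lambda}\cosh^2(y_1+y_2)\right)\frac{\E_1\Theta_\lambda^{-3/2}}{\E_1\Theta_\lambda^{1/2}}\right].
\]
This is continuous in $(\lambda,a,b')$. It is negative at $\lambda=0$, because $y_1+y_2$ has mean $2h\neq0$. By compactness it is negative for $|\lambda|\leq\lambda_0$, and then $\Psi(\lambda;a,b,b')\leq\Psi(\lambda;a,0,0)$.

At $\lambda=0$ the last function vanishes and has derivative $\E[\tanh y_1\tanh y_2]$. This expectation equals $q$ at $a=0$, and its derivative in $a$ is $-\beta^2\E[\sech^2y_1\sech^2y_2]\geq-\alpha$. It is therefore at least $q-\alpha a$, which completes the proof.
\end{proof}

\subsection{Local quadratic-coupling estimate}

Fix $\lambda_*\in(0,\lambda_0/2]$ with $\theta:=\alpha_*+\lambda_*/2<1$. Let $t^{[r]}$ be obtained from $t$ by setting $t_z=0$ on $B_r$, and put $\varepsilon_R:=|B_{R+1}|D^{-1/4}$.

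\begin{proposition}\label{prop:coupling}
Consider a pair of $R$-systems, and sample $\sigma^i$ from the system with weight $\rho_i$. For $1\leq r\leq R$,
\begin{equation}\label{eq:coupling}
\E\log\braket{\exp\bigl(\lambda_*(\cE_{r-1}-\theta\cE_r)\bigr)}_t\leq\sum_{i=1,2}\left(\Phi_{\rho_i}(t^{[r]})-\Phi_{\rho_i}(t)\right)+C\varepsilon_R .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Discretization.} The set of possible profiles $(u_z)_{z\in B_r}$ has Gaussian width at most
\[
\sum_x\Bigl(\sum_{z\in B_r}K_{zx}^2\Bigr)^{1/2}\leq C|B_r|D^{-1/2}.
\]
By Sudakov's inequality, the pairs $(\sigma^1,\sigma^2)$ of positive weight can be partitioned into at most $\exp(C|B_r|D^{-1/2})$ cells, on each of which
\begin{equation}\label{eq:cell}
\sum_{z\in B_r}(u_z-U_z)^2\leq|B_r|D^{-1/2}
\end{equation}
for some $U\in[-1,1]^{B_r}$. In particular $\sum_{z\in B_r}|u_z-U_z|\leq\varepsilon_R$ on the cell. Let $Z_U$ be the two-replica partition function restricted to the cell. Its logarithm is $C|B_{R+1}|^{1/2}$-Lipschitz in the disorder. By Gaussian concentration, replacing the sum over cells by a maximum outside the expectation costs at most $C\varepsilon_R$. It is thus enough to prove, for each cell, that
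\begin{equation}\label{eq:cell-bound}
\E\log Z_U\leq\sum_i\E\log Z_{\rho_i}(t^{[r]})+\frac{\beta^2}2(1-q)^2\sum_{z\in B_r}t_z-\lambda_*\bigl(\cE_{r-1}(U)-\theta\cE_r(U)\bigr)+C\varepsilon_R .
\end{equation}

\emph{Interpolation.} For $z\in B_r$, let $c_z$ be the point of $[-q,q]$ nearest to $U_z$, let $e_z:=U_z-c_z$, and put
\[
\mathsf q_z^0:=\begin{pmatrix}q&c_z\\c_z&q\end{pmatrix},\qquad
\mathsf q_z^1:=\begin{pmatrix}q+|e_z|&U_z\\U_z&q+|e_z|\end{pmatrix}.
\]
Take independent vectors $\zeta_{zx}\sim N(0,\mathsf q_z^0)$ and standard normals $\xi_{zx}$, and define
\[
V_z:=\beta\sum_x\sqrt{K_{zx}}\left(\zeta_{zx}^1\sigma_x^1+\zeta_{zx}^2\sigma_x^2+\sqrt{|e_z|}\,\xi_{zx}\bigl(\sigma_x^1+\operatorname{sgn}(e_z)\sigma_x^2\bigr)\right).
\]
Let $Z_{U,s}$ be obtained from $Z_U$ by replacing $H_z(\sigma^1)+H_z(\sigma^2)$ with $\sqrt s\,(H_z(\sigma^1)+H_z(\sigma^2))+\sqrt{1-s}\,V_z$ for each $z\in B_r$. Set $\psi(s):=2\,\E\log\E_1Z_{U,s}^{1/2}$, where $\E_1$ integrates over the $\xi_{zx}$. Then $\psi(1)=\E\log Z_U$.

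For two pairs $(\sigma^1,\sigma^2)$ and $(\tau^1,\tau^2)$, let $\mathsf R_z:=(\sum_xK_{zx}\sigma_x^i\tau_x^j)_{i,j\leq2}$. Gaussian integration by parts gives, with the Frobenius norm,
\[
\psi'(s)=\frac{\beta^2}4\sum_{z\in B_r}t_z\Bigl(\nu^*\|\mathsf R_z-\mathsf q_z^1\|^2-\tfrac12\|\mathsf q_z^1\|^2+\tfrac12\|\mathsf q_z^0\|^2-\tfrac12\nu^1\|\mathsf R_z-\mathsf q_z^1\|^2-\tfrac12\nu^0\|\mathsf R_z-\mathsf q_z^0\|^2\Bigr).
\]
In these averages $\xi$ has density proportional to $Z_{U,s}^{1/2}$ with respect to its Gaussian law. The two pairs coincide under $\nu^*$, are independent given a common $\xi$ under $\nu^1$, and use independent copies of $\xi$ under $\nu^0$. We drop the last two terms. Since
\[
\tfrac12\|\mathsf q_z^1\|^2-\tfrac12\|\mathsf q_z^0\|^2=4q|e_z|+2e_z^2,
\]
and $\|\mathsf R_z-\mathsf q_z^1\|^2=2(1-q-|e_z|)^2+2(u_z-U_z)^2$ under $\nu^*$, the bound \eqref{eq:cell} yields
\begin{equation}\label{eq:GT}
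\psi(1)\leq\psi(0)+\sum_{z\in B_r}t_z\Bigl(\frac{\beta^2}2(1-q)^2-\beta^2|e_z|\Bigr)+C\varepsilon_R .
\end{equation}

\emph{The endpoint.} Put $\ell_z:=\lambda_*(U_z-q)$ for $z\in B_{r-1}$ and $\ell_z:=0$ otherwise, and let $\lambda_x:=\sum_zK_{zx}\ell_z$. Then $|\lambda_x|\leq\lambda_0$, and the indicator of the cell is at most
\[
\exp\Bigl(\sum_x\lambda_x\sigma_x^1\sigma_x^2-\sum_z\ell_zU_z+C\varepsilon_R\Bigr).
\]
Let $I$ be the set of sites within distance $L$ of $B_{r-1}$. It contains the support of $\lambda$, and $K_{zx}=0$ for $x\in I$, $z\notin B_r$. After we insert the bound above, $Z_{U,0}$ factorizes into one-site sums over $x\in I$ and two partition functions $Z_1,Z_2$ on $\Lambda\setminus I$, one for each replica.

For the latter we use $2\log\E_1(Z_1Z_2)^{1/2}\leq\log\E_1Z_1+\log\E_1Z_2$. Integrating over $\xi$ produces the constant $\beta^2\sum_{x\notin I}\sum_{z\in B_r}K_{zx}t_z|e_z|$. What remains of $Z_i$ has the law of the factor of $Z_{\rho_i}(t^{[r]})$ that belongs to $\Lambda\setminus I$.

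A site $x\in I$ contributes
\[
2\,\E\log\bigl(2\cosh(h+\beta\sqrt q\,Z)\bigr)+\beta^2(b_x+b_x')+\Psi(\lambda_x;a_x,b_x,b_x'),
\]
where
\[
a_x:=\sum_zK_{zx}t_z(q-c_z),\qquad b_x:=\sum_zK_{zx}t_z(e_z)_+,\qquad b_x':=\sum_zK_{zx}t_z(e_z)_- .
\]
The multiples of $\beta^2$ add up to $\beta^2\sum_zt_z|e_z|$ and cancel the corresponding term in \eqref{eq:GT}. Finally, $a_x+b_x+b_x'\leq\sum_{z\in B_r}K_{zx}|U_z-q|$. The matrix $(K_{zx})$ preserves sums and is a contraction on $\ell^2$. So Lemma~\ref{lem:endpoint} gives
\begin{align*}
\sum_{x\in I}\Psi(\lambda_x;a_x,b_x,b_x')-\sum_z\ell_zU_z
&\leq-\lambda_*\cE_{r-1}(U)+\alpha_*\lambda_*\sqrt{\cE_{r-1}(U)\cE_r(U)}+\frac{\lambda_*^2}2\cE_{r-1}(U)\\
&\leq-\lambda_*\bigl(\cE_{r-1}(U)-\theta\cE_r(U)\bigr).
\end{align*}
This proves \eqref{eq:cell-bound}.
\end{proof}

\subsection{Concentration of local overlaps}

The right-hand side of \eqref{eq:coupling} need not be small when $r$ is close to $R$, since the weights are arbitrary. We now show that it decreases geometrically with the distance from the boundary.

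\begin{proposition}\label{prop:local}
For every pair of $2n_0$-systems, with replicas sampled as in Proposition~\ref{prop:coupling},
\[
\nu_t\bigl(\cE_1>CD^{9/10}\bigr)\leq\exp(-D^{3/4}).
\]
\end{proposition}

\begin{proof}
Let $R=2n_0$. We first consider a single weight and drop it from the notation. Put $\omega:=(1+\theta)/2$ and $\pi_j:=(1-\omega)\omega^j$, and for integers $v\geq0$ define
\[
w^v:=\sum_{j\geq0}\pi_j\mathbf 1_{B_{v+j}} .
\]
This function equals $1$ on $B_v$, takes values in $[0,1]$, and increases with $v$. Apply \eqref{eq:coupling} at radius $r+1$, use Jensen's inequality, multiply by $\pi_{r-v}$, and sum over $v\leq r<R$. Since $\theta<\omega$, we obtain for every parameter $t'$ and every $v<R$
\begin{equation}\label{eq:weighted}
\sum_{z\in B_{R+1}}w_z^v\,\nu_{t'}\left[(u_z-q)^2\right]\leq C\sum_{r=v}^{R-1}\pi_{r-v}\left(\Phi\bigl((t')^{[r+1]}\bigr)-\Phi(t')\right)+CE_v,
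\end{equation}
where $E_v:=\varepsilon_R+\omega^{R-v}|B_{R+1}|$.

Now fix $t$ and set
\[
\cD(v):=\Phi\bigl(t(1-w^v)\bigr)-\Phi(t),\qquad \phi(s):=\Phi\bigl(t(1-sw^v)\bigr)-\Phi(t),\quad 0\leq s\leq1 .
\]
By \eqref{eq:Phi-derivative}, $\cD$ is nondecreasing and $0\leq\phi(s)\leq\cD(v)\leq\beta^2|B_{R+1}|$. Take $t'=t(1-sw^v)$. Then $\phi'(s)$ is at most $\beta^2/4$ times the left-hand side of \eqref{eq:weighted}. For $r\geq v$ we have $(t')^{[r+1]}\geq t(1-w^{r+1})$, and so
\[
\Phi\bigl((t')^{[r+1]}\bigr)-\Phi(t')\leq\cD(r+1)-\phi(s).
\]
The right-hand side is nonnegative, so we may extend the sum over $r$ to infinity and get
\[
\phi'(s)\leq C_1\Bigl(\sum_{j\geq0}\pi_j\cD(v+j+1)-\phi(s)\Bigr)+CE_v .
\]
Since $\phi(0)=0$ and $\phi(1)=\cD(v)$, Gronwall's inequality gives
\begin{equation}\label{eq:hole}
\cD(v)\leq(1-e^{-C_1})\sum_{j\geq0}\pi_j\cD(v+j+1)+CE_v,\qquad v<R .
\end{equation}
The prefactor is less than one, however large $C_1$ is. Choose $\omega_1\in(\omega,1)$ so close to $1$ that $\theta_1:=(1-e^{-C_1})\sum_j\pi_j\omega_1^{-j-1}<1$, and let
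\[
m:=\sup_{v\geq0}\frac{\cD(v)}{\varepsilon_R+\omega_1^{R-v}|B_{R+1}|}<\infty .
\]
The ratio is at most $\beta^2$ for $v\geq R$, and at most $\theta_1m+C$ for $v<R$ by \eqref{eq:hole}. Hence $m\leq C$. For $r\leq n_0$ it follows that $\Phi(t^{[r]})-\Phi(t)\leq\cD(r)\leq C\varepsilon_R$.

We apply this to both weights. For $r\leq n_0$, the left-hand side of \eqref{eq:coupling} is then at most $C\varepsilon_R\leq D^{4/5}$. The logarithm in \eqref{eq:coupling} is $C|B_{R+1}|^{1/2}$-Lipschitz in the disorder. Gaussian concentration and Markov's inequality give
\[
\nu_t\bigl(\cE_{r-1}>\theta\cE_r+D^{9/10}\bigr)\leq\exp\bigl(-cD^{9/5}/|B_{R+1}|\bigr)+\exp\bigl(-\lambda_*D^{9/10}/2\bigr).
\]
The sum of these probabilities over $2\leq r\leq n_0$ is at most $\exp(-D^{3/4})$. Outside the corresponding events, $\cE_1\leq4\theta^{n_0-1}|B_{n_0}|+D^{9/10}/(1-\theta)$.
\end{proof}

\subsection{Boundary influence at one scale}\label{sec:cavity}

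Write $\braket{\cdot}_1,\braket{\cdot}_2$ for a pair of $R$-systems and $\sigma_A:=\prod_{x\in A}\sigma_x$. Define
\begin{equation}\label{eq:p}
p(R):=\sup\E\bigl(\braket{\sigma_A}_1-\braket{\sigma_A}_2\bigr)^2,
\end{equation}
where the supremum is over all pairs of $R$-systems and all $A\subset B_1$ with $|A|\leq2$. By conditioning, $p$ is nonincreasing. In this subsection we fix an integer $k\geq40$, allow constants and the lower bound on $L$ to depend on $k$, and prove that
\begin{equation}\label{eq:one-scale}
p(4n_0)\leq C\eta^{k+1}.
\end{equation}

Consider a pair of $R$-systems with $R\geq4n_0$. Each replica carries a label in $\{1,2\}$, which says from which system it is sampled. Put $S_{xy}^t:=\sum_zt_zK_{zx}K_{zy}$. A site $y\in B_R$ has independent couplings $J_{yx}\sim N(0,\beta^2S_{yx}^t)$, $x\neq y$, and an independent Gaussian field with mean $h$ and variance $\beta^2q(1-\sum_xS_{yx}^t)$. For $\Gamma\subset B_R$, let $\nu_\Gamma$ be the averaged Gibbs expectation after all couplings at the sites of $\Gamma$ are deleted, and for $a\neq b$ put
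\[
Q_{x,\Gamma}^{ab}:=\sum_{y\notin\Gamma}S_{xy}^t(\sigma_y^a\sigma_y^b-q).
\]
A \emph{$\Gamma$-monomial} is a product of such factors. Below, $|\Gamma|\leq2n_0$, all deleted sites and all indices $x$ lie in $B_{R-2n_0}$, and degrees and numbers of replicas are bounded in terms of $k$.

To remove one more site $y\notin\Gamma$, set $\Gamma':=\Gamma\cup\{y\}$ and replace $\sum_{x\notin\Gamma'}J_{yx}\sigma_x$ by
\[
\sqrt s\sum_{x\notin\Gamma'}J_{yx}\sigma_x+\sqrt{1-s}\,\zeta,\qquad \zeta\sim N\Bigl(0,\beta^2q\sum_{x\notin\Gamma'}S_{yx}^t\Bigr).
\]
Call the resulting expectation $\nu_{\Gamma,s}$. We claim that for all labels
\begin{equation}\label{eq:apriori}
\nu_{\Gamma,s}\bigl(|Q_{x,\Gamma}^{ab}|+|Q_{x,\Gamma'}^{ab}|>C\eta\bigr)\leq\exp(-D^{2/3}).
\end{equation}
Indeed, both overlaps differ by $O(n_0/D)$ from $Q_{x,\emptyset}^{ab}=\sum_zt_zK_{zx}(u_z-q)$. The square of this quantity is at most $MD^{-1}\sum_{z\in B_1(x)}(u_z-q)^2$. So Proposition~\ref{prop:local}, centered at $x$, gives the bound $\exp(-D^{3/4})$ in the original systems. Our modifications change the Hamiltonian by at most $V:=|\zeta|+\sum_{y'\in\Gamma'}\sum_x|J_{y'x}|$, and $\E e^{4V}\leq\exp(Cn_0\sqrt D)$. The Cauchy--Schwarz inequality now gives \eqref{eq:apriori}.

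Let $f$ depend on the replicas in a set $I$. Let $I',I''$ be two new copies of $I$ with the same labels. Gaussian integration by parts gives
\begin{equation}\label{eq:cavity-derivative}
\frac{\rm d}{{\rm d}s}\nu_{\Gamma,s}[f]=\beta^2\sum_{\{a,b\}\subset I\cup I'\cup I''}w_{ab}\,\nu_{\Gamma,s}\bigl[f\,\sigma_y^a\sigma_y^b\,Q_{y,\Gamma'}^{ab}\bigr].
\end{equation}
Here $w_{ab}=1$ for pairs inside $I$ or between $I'$ and $I''$, $w_{ab}=-1$ for pairs inside $I'$ or between $I$ and $I'$, and $w_{ab}=0$ otherwise. Note that
\begin{equation}\label{eq:sums}
\sum_{b\neq a}w_{ab}=-1\quad(a\in I),\qquad\sum_{\{a,b\}}w_{ab}=0 .
\end{equation}
At $s=0$ the spin at $y$ is independent of the others. Its field is the same in both systems and has variance $\beta^2q+O(n_0/D)$. Let $\varphi$ be a bounded function of the spins at $y$, and $f$ a bounded function of the other spins. Taylor's formula, \eqref{eq:cavity-derivative} and \eqref{eq:apriori} give
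\begin{equation}\label{eq:expansion}
\nu_\Gamma[\varphi f]=\sum_{l=0}^k\nu_{\Gamma'}[fP_l]+O(\eta^{k+1}).
\end{equation}
Here $P_l$ is a homogeneous polynomial of degree $l$ in the variables $Q^{ab}:=Q_{y,\Gamma'}^{ab}$. Its coefficients are bounded and \emph{do not depend on the labels}.

We need $P_0$ and $P_1$ in three cases. For distinct replicas $a,b,c,e$, say that
\[
Q^{ab},\qquad Q^{ab}-Q^{cb},\qquad Q^{ab}-Q^{cb}-Q^{ae}+Q^{ce}
\]
are of \emph{type} $0$, $1$ and $2$, respectively. Let $T$ be one of these, and let $\varphi_T$ be the same combination of the variables $\sigma_y^a\sigma_y^b-q$. For $\varphi=\varphi_T$ we have $P_0=O(n_0/D)$, and $P_0=0$ for types $1$ and $2$. Let $\hat q:=\E\tanh^4(h+\beta\sqrt q\,Z)$ and $\gamma:=\beta^2(q-\hat q)$. For $T=Q^{ab}$, up to errors $O(n_0/D)$ in the coefficients,
\[
P_1=\alpha Q^{ab}+\gamma\sum_{c\neq a}w_{ac}Q^{ac}+\gamma\sum_{c\neq b}w_{bc}Q^{bc}+\beta^2(\hat q-q^2)\sum_{\{c,e\}}w_{ce}Q^{ce}.
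\]
The other cases follow by linearity. For $T=Q^{ab}-Q^{cb}$ we get $\alpha T+\gamma\sum_{e\neq a,c}w_{ae}(Q^{ae}-Q^{ce})$, and the weights in this sum add up to $-2$. Using \eqref{eq:sums}, we find, with the same errors,
\begin{equation}\label{eq:triangular}
P_1=\begin{cases}
(\alpha-2\gamma)T+\text{a bounded combination of terms of type }j+1,&T\text{ of type }j\in\{0,1\},\\
\alpha T,&T\text{ of type }2 .
\end{cases}
\end{equation}
Moreover $\gamma\geq0$, and two integrations by parts give
\[
\alpha-2\gamma=\beta^2(1-4q+3\hat q)=\frac1{2q}\E\bigl[(Z^2-1)\tanh^2(h+\beta\sqrt q\,Z)\bigr]\geq-\frac12 .
\]
So both multipliers in \eqref{eq:triangular} have modulus at most $\theta_2:=\max(\alpha,1/2)<1$.

Let $\nu_\Gamma^{\mathbf 1}$ denote $\nu_\Gamma$ with all labels equal to $1$. Let $\|f\|_\Gamma$ be the maximum of $|\nu_\Gamma[f]-\nu_\Gamma^{\mathbf 1}[f]|$ over all choices of labels.

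\begin{lemma}\label{lem:monomials}
Let $f$ be a $\Gamma$-monomial of degree between $1$ and $k$. Suppose that $|\Gamma|\leq n_0$, and that $\Gamma$ and the indices $x$ in $f$ lie in $B_{R-3n_0}$. Then $\|f\|_\Gamma\leq C\eta^{k+1}$ and $|\nu_\Gamma^{\mathbf 1}[f]|\leq Cn_0/D$.
\end{lemma}

\begin{proof}
Let $[f]_\Gamma$ stand for either seminorm $\|f\|_\Gamma$ or $|\nu_\Gamma^{\mathbf 1}[f]|$, and let $\iota\in\{0,1\}$ be its value at $f=1$. For $1\leq i\leq k$, $0\leq j\leq2$ and $n_0\leq n\leq2n_0$, define
\[
\delta_{3i+j}(n):=\sup\,[Tf]_\Gamma .
\]
Here $T$ is of type $j$ in the variables $Q_{x,\Gamma}^{ab}$ for one $x$, $f$ is a $\Gamma$-monomial of degree $i-1$, $|\Gamma|\leq n$, and $\Gamma$ and all indices lie in $B_{R-4n_0+n}$.

Let $n<2n_0$. We have $T=\sum_{y\notin\Gamma}S_{xy}^t\varphi_T$, where $\varphi_T$ is taken at the site $y$ and $\sum_yS_{xy}^t\leq1$. For each $y$, substitute
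\begin{equation}\label{eq:split}
Q_{x',\Gamma}^{ab}=Q_{x',\Gamma'}^{ab}+S_{x'y}^t(\sigma_y^a\sigma_y^b-q),\qquad S_{x'y}^t\leq M/D,
\end{equation}
in every factor of $f$, and apply \eqref{eq:expansion} to each resulting term. The terms that contain a factor $S_{x'y}^t$, or $P_0$, or an error from \eqref{eq:triangular}, are $\Gamma'$-monomials with coefficients $O(n_0/D)$. The remaining term with $l=1$ is described by \eqref{eq:triangular}. The remaining terms with $l\geq2$ have degree greater than $i$. Monomials of degree greater than $k$ contribute $O(\eta^{k+1})$ by \eqref{eq:apriori}. Therefore
\[
\delta_m(n)\leq\theta_2\delta_m(n+1)+C\sum_{m'>m}\delta_{m'}(n+1)+\frac{Cn_0}D\Bigl(\iota+\sum_{m'}\delta_{m'}(n+1)\Bigr)+C\eta^{k+1}.
\]
Put $\Delta(n):=\max_m\epsilon^{-m}\delta_m(n)$ for a small constant $\epsilon>0$. For large $L$,
\[
\Delta(n)\leq\frac{1+\theta_2}2\Delta(n+1)+C\Bigl(\frac{\iota n_0}D+\eta^{k+1}\Bigr).
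\]
We have $\Delta(2n_0)\leq C$, and $((1+\theta_2)/2)^{n_0}$ is smaller than any power of $D$. Hence $\Delta(n_0)\leq C(\iota n_0/D+\eta^{k+1})$. Since $\eta^{k+1}\leq D^{-2}$, both claims follow.
\end{proof}

To prove \eqref{eq:one-scale}, take $R=4n_0$. Expanding the square shows that the expectation in \eqref{eq:p} is at most $3\|\sigma_A^1\sigma_A^2\|_\emptyset$. Remove the sites of $A$ one at a time, using \eqref{eq:expansion} and \eqref{eq:split}. Up to $O(\eta^{k+1})$, this expresses $\nu_\emptyset[\sigma_A^1\sigma_A^2]$ as a constant plus a bounded combination of expectations of $A$-monomials of positive degree. Neither the constant nor the coefficients depend on the labels. Lemma~\ref{lem:monomials} and \eqref{eq:apriori} now give \eqref{eq:one-scale}.

\subsection{A finite-size criterion}

For fixed $L$, the error in \eqref{eq:one-scale} does not decrease with the distance. To obtain decay we must multiply the gains from successive annuli. There are two obstacles. The quantity $p(R)$ controls only weights that are fixed before the disorder is seen, and the size of the signal entering an annulus depends on the disorder in that annulus. The next lemma removes the first obstacle, and a small fractional moment removes the second.

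\begin{lemma}\label{lem:Cauchy}
Let $a\in\R^n$ and $b\in(0,\infty)^n$. Let $w$ have independent standard Cauchy coordinates, and let $w_\pm$ be its positive and negative parts. With an absolute constant $C$ and the convention $0/0=0$,
\[
\frac{\|a\|_1}{\|b\|_1}\leq C\log(2n)\,\E_w\left[\frac{|w_+\cdot a|}{w_+\cdot b}+\frac{|w_-\cdot a|}{w_-\cdot b}\right].
\]
\end{lemma}

\begin{proof}
The bracket is at least $|w\cdot a|/\sum_i|w_i|b_i$. The variable $w\cdot a$ has the law of $\|a\|_1w_1$, so $|w\cdot a|\geq\|a\|_1$ with probability at least $1/2$. With probability at least $7/8$, all $|w_i|$ are at most $8n$, and $\E[|w_1|;|w_1|\leq8n]\leq C\log(2n)$. By Markov's inequality, $\sum_i|w_i|b_i\leq C\log(2n)\|b\|_1$ with probability at least $3/4$. The two bounds hold together with probability at least $1/4$.
\end{proof}

Define $p^*(r)$ as in \eqref{eq:p} for pairs of $r$-systems, but with $\sigma_A$ replaced by any nonrandom function $F$ of the spins in $B_{\lceil r/2\rceil}$ with $|F|\leq1$. Clearly $p\leq p^*$.

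\begin{proposition}\label{prop:criterion}
There is $C_0=C_0(d,\beta)$ such that, for all integers $r,R\geq1$,
\[
C_0|B_r|^6p(R)\leq1\qquad\Longrightarrow\qquad p^*(r)\leq24\exp\left(-\frac{r}{20R\,|B_{R+1}|^{1/2}}\right).
\]
\end{proposition}

\begin{proof}
Fix a pair of $r$-systems and a function $F$. Put $\kappa:=|B_{R+1}|^{-1/2}$ and $r_i:=\lceil r/2\rceil+i(2R+3)$. Let $m$ be the largest integer with $r_m+1\leq r$, so that $m\geq r/(10R)-2$. We may assume $m\geq1$, since otherwise the claimed bound exceeds $4$.

For $0\leq i<m$ let $A_i:=B_{r_i+R+3}\setminus B_{r_i+R+2}$. Setting $t=0$ on $A_i$ makes the spins with $|x|\leq2L(r_i+R+2)+L$ independent of the others. Let $\braket{\cdot}_{(i)}$ be the first system after this change. For $z\in A_i$,
\begin{equation}\label{eq:geometry}
B_{R+1}(z)\cap B_{r_i+1}=\emptyset,\qquad B_R(z)\subset B_{r_{i+1}} .
\end{equation}
Let $F_i$ be the conditional Gibbs expectation of $F$ given the spins outside $B_{r_i}$. It is the same for all systems in the family $\mathcal F_i:=\{1,2,(i),\dots,(m-1)\}$. Define
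\[
\varphi_0:=F_0,\qquad\varphi_i:=F_i-\braket{F}_{(i-1)}\quad(1\leq i\leq m),\qquad\cN_i:=\sum_{\mu\in\mathcal F_i}\braket{|\varphi_i|}_\mu .
\]
The function $\varphi_i$ depends only on the spins in $B_{r_i+1}$ and on the disorder with index $z\in B_{r_i+1}$. Also $\cN_0\leq m+2$ and $|\braket{F}_1-\braket{F}_2|\leq\cN_m$. We will prove that
\begin{equation}\label{eq:contraction}
\E\cN_{i+1}^\kappa\leq e^{-\kappa}\,\E\cN_i^\kappa,\qquad0\leq i<m .
\end{equation}
This implies the proposition, because
\[
\E\bigl(\braket{F}_1-\braket{F}_2\bigr)^2\leq4\,\E\cN_m^\kappa\leq4(m+2)^\kappa e^{-\kappa m}\leq8e^{-\kappa m/2}.
\]

\emph{Reduction to nonrandom weights.} Let $\tau$ range over the configurations on $B_{r_{i+1}+1}\setminus B_{r_{i+1}}$. Let $\braket{\cdot}_\tau$ be the Gibbs expectation in $B_{r_{i+1}}$ given $\tau$, and $\mu(\tau)>0$ the probability of $\tau$ in the system $\mu$. Then $\varphi_{i+1}(\tau)=\braket{\varphi_i}_\tau-\braket{\varphi_i}_{(i)}$. Hence $\cN_{i+1}\leq\cN_i\,X$, where
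\[
X:=\sum_{\mu\in\mathcal F_{i+1}}\ \sum_{\psi=(\varphi_i)_\pm}X_{\mu,\psi},\qquad
X_{\mu,\psi}:=\frac{\sum_\tau\mu(\tau)\,|\braket{\psi}_\tau-\braket{\psi}_{(i)}|}{\sum_\tau\mu(\tau)\,(\braket{\psi}_\tau+\braket{\psi}_{(i)})} .
\]
Terms with $\psi\equiv0$ are omitted here and below. For a nonzero weight $w(\tau)\geq0$, let $\braket{\cdot}_{\mu,w}$ be the system $\mu$ reweighted by $w$. We apply Lemma~\ref{lem:Cauchy} with $n\leq2^{|B_r|}$, and use $|x-y|/(x+y)\leq|\log(x/y)|$ for $x,y>0$. The Cauchy variables are independent of the disorder, so
\begin{equation}\label{eq:reduction}
\E[\cN_i^\kappa X_{\mu,\psi}]\leq C|B_r|\,\sup_w\E\left[\cN_i^\kappa\left|\log\frac{\braket{\psi}_{\mu,w}}{\braket{\psi}_{(i)}}\right|\right],
\end{equation}
where the supremum is over nonrandom weights.

\emph{Cutting the annulus.} For $z\in A_i$ write $t_z=\cos^2\vartheta_z$ with $\vartheta_z\in[0,\pi/2]$, and move $\vartheta_z$ linearly to $\pi/2$ as $s$ goes from $0$ to $1$. This deforms $\braket{\psi}_{\mu,w}$ into $\braket{\psi}_{(i)}$. Let $\nabla_sG$ be the difference between the averages of $G$ in the system $\mu$ at time $s$ reweighted by $w\psi$ and by $w$. Then
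\begin{equation}\label{eq:cut}
\left|\log\frac{\braket{\psi}_{\mu,w}}{\braket{\psi}_{(i)}}\right|\leq\frac\pi2\int_0^1\sum_{z\in A_i}\bigl(|\nabla_sH_z|+|\nabla_sY_z|\bigr)\,{\rm d}s .
\end{equation}
Fix $z\in A_i$, and let $\E_z$ integrate over the disorder with index in $B_{R+1}(z)$. By \eqref{eq:geometry}, conditionally on the other disorder, the two reweighted measures are a pair of $R$-systems centered at $z$. So $\E_z(\nabla_s\sigma_A)^2\leq p(R)$ for every monomial $\sigma_A$ in $H_z$ or $Y_z$.

By \eqref{eq:geometry} again, $\varphi_i$ does not depend on the variables integrated by $\E_z$. As a function of these variables, each $\log\braket{|\varphi_i|}_{\mu'}$ with $\mu'\in\mathcal F_i$ is $2\beta|B_{R+1}|^{1/2}$-Lipschitz. Thus $\kappa\log\cN_i$ is $2\beta$-Lipschitz, and Gaussian concentration gives
\[
(\E_z\cN_i^{4\kappa})^{1/4}\leq e^{8\beta^2}\,\E_z\cN_i^\kappa .
\]
The standard deviations of the coefficients in $H_z$ and $Y_z$ add up to at most $CD$. H\"older's inequality with exponents $4,4,2$ therefore yields
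\[
\E_z\bigl[\cN_i^\kappa\bigl(|\nabla_sH_z|+|\nabla_sY_z|\bigr)\bigr]\leq CD\sqrt{p(R)}\,\E_z\cN_i^\kappa .
\]
We insert this in \eqref{eq:cut} and \eqref{eq:reduction}. Since $X$ has at most $Cr$ terms and $rD\leq|B_r|$,
\[
\E[\cN_i^\kappa X]\leq C|B_r|^3\sqrt{p(R)}\,\E\cN_i^\kappa\leq e^{-1}\,\E\cN_i^\kappa
\]
if $C_0$ is large. Jensen's inequality for the measure tilted by $\cN_i^\kappa$ gives $\E[\cN_i^\kappa X^\kappa]\leq e^{-\kappa}\E\cN_i^\kappa$, which proves \eqref{eq:contraction}.
\end{proof}

\begin{corollary}\label{cor:criterion}
There is $N_0=N_0(d,\beta)$ with the following property. Suppose that for some $R_0\geq1$,
\begin{equation}\label{eq:criterion}
N:=|B_{R_0}|\geq N_0\qquad\text{and}\qquad p(R_0)\leq N^{-160d^2}.
\end{equation}
Then $p^*(r)\leq e^{-\sqrt r}$ for all $r\geq N^4$. Moreover, there is $c_L>0$ such that $p^*(r)\leq\exp(-c_Lr/(\log r)^{9d/2})$ for all sufficiently large $r$.
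\end{corollary}

\begin{proof}
Note that $D,R_0\leq N$. For $N^4\leq r\leq N^{24d}$, apply Proposition~\ref{prop:criterion} with $R=R_0$. Its hypothesis holds because $|B_r|^6\leq CN^{144d^2+6}$. Its conclusion suffices because $R_0|B_{R_0+1}|^{1/2}\leq CN^{3/2}\leq Cr^{3/8}$.

For $r>N^{24d}$ we use induction on $r$ and take $R=\lceil r^{1/(6d)}\rceil\in[N^4,r)$. The hypothesis holds because $p(R)\leq e^{-\sqrt R}$ and $|B_r|\leq Cr^{d+1}$. The conclusion suffices because $R|B_{R+1}|^{1/2}\leq CR^{2d}\leq Cr^{1/3}$. This proves the first claim. The second follows by applying the proposition once more, with $R=\lceil\log^3r\rceil$.
\end{proof}

\subsection{Decay and overlap concentration: Proof of \eqref{eq:mixing} and \eqref{eq:overlap}}

Take $R_0=4n_0$ and $k=6400d^2$. For large $L$ we have $|B_{R_0}|\leq D^2$, so \eqref{eq:one-scale} implies \eqref{eq:criterion}. Let $n$ be large and $r:=\lfloor n/(2L)\rfloor-2$. Conditionally on the outer disorder, the two states in \eqref{eq:mixing} are a pair of $r$-systems, and $\Lambda_{n/4}\subset B_{\lceil r/2\rceil}$. Corollary~\ref{cor:criterion} gives \eqref{eq:mixing}, and small $n$ are absorbed in $C_L$.

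The square roots of the bounds in \eqref{eq:mixing} are summable. Hence $\braket{F}_{\Lambda_n}^{\tau_n}$ converges almost surely for every local $F$, and the limit does not depend on $(\tau_n)$. Comparing with shifted boxes shows that the limit is covariant under translations.

For $x\notin B_r$, the quantity $|\braket{\sigma_0;\sigma_x}|$ is at most the absolute difference of the conditional means of $\sigma_0$ given $\sigma_x=1$ and given $\sigma_x=-1$. In a large box, these conditional measures are a pair of $r$-systems. Passing to the limit, we get
\begin{equation}\label{eq:two-point}
\E\braket{\sigma_0;\sigma_x}^2\leq p(r),\qquad x\notin B_r .
\end{equation}
This gives the first bound in \eqref{eq:overlap}. With $m_x:=\braket{\sigma_x}$,
\[
\E\braket{(R_A-q_L)^2}=\frac1{|A|^2}\sum_{x,y\in A}\left(\E\braket{\sigma_x\sigma_y}^2-q_L^2\right)
\leq\frac1{|A|}\sum_{x\in\Z^d}\Bigl(2\,\E|\braket{\sigma_0;\sigma_x}|+|\operatorname{Cov}(m_0^2,m_x^2)|\Bigr).
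\]
The first terms are summable by \eqref{eq:two-point}. For the covariances, approximate $m_0$ and $m_x$ by the magnetizations in the boxes of radius $\lfloor|x|/3\rfloor$ around $0$ and $x$ with free boundary conditions. These are independent, and the $L^2$ errors are summable in $x$ by \eqref{eq:mixing}. This proves the second bound in \eqref{eq:overlap}.

\subsection{Spin-glass susceptibility: Proof of \eqref{eq:susceptibility}}

By translation covariance, $q_L-q=\E\langle\sum_yS_{0y}(\sigma_y^1\sigma_y^2-q)\rangle$. This is $O(\eta)$ by \eqref{eq:apriori}. With $N=|B_{4n_0}|$, the bound \eqref{eq:two-point} and Corollary~\ref{cor:criterion} give
\begin{equation}\label{eq:tail}
\sum_{x\notin B_{4n_0}}\E\braket{\sigma_0;\sigma_x}^2\leq|B_{N^4}|\,p(4n_0)+\sum_{r\geq N^4}|B_{r+1}|e^{-\sqrt r}\leq\frac1D .
\end{equation}

It remains to compute the sum over $B_{4n_0}$. We use the notation of Section~\ref{sec:cavity} for a single $R$-system with $t\equiv1$ and $R\geq8n_0$. Let $\Gamma\subset B_{n_0}$ with $|\Gamma|\leq n_0-2$, and let $x,y\in B_{4n_0}\setminus\Gamma$. Put
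\[
\varphi_x:=(\sigma_x^1-\sigma_x^2)(\sigma_x^3-\sigma_x^4),\qquad G_{xy}^\Gamma:=\tfrac14\nu_\Gamma[\varphi_x\varphi_y].
\]
Then $G_{xy}^\Gamma$ is the mean square of the Gibbs covariance of $\sigma_x$ and $\sigma_y$, and $\varphi_x$ is of type $2$. By \eqref{eq:expansion}, $G_{xx}^\Gamma=\alpha/\beta^2+O(\eta)$.

For $y\neq x$, apply \eqref{eq:expansion} at the site $x$ with $f=\varphi_y$. The term $l=0$ vanishes, and the term $l=1$ is given by \eqref{eq:triangular}. By \eqref{eq:apriori} and the second bound in Lemma~\ref{lem:monomials}, the absolute value of a monomial of degree at least three has expectation $O(\eta n_0/D)$. This controls the terms $l\geq3$. In the term $l=2$ we also remove the site $y$. The substitution \eqref{eq:split} costs $O(\eta/D)$. In the expansion at $y$ the term of order zero vanishes, so only degrees at least three remain. Therefore
\[
G_{xy}^\Gamma=\alpha\sum_{x'\notin\Gamma\cup\{x\}}S_{xx'}G_{x'y}^{\Gamma\cup\{x\}}+O(\eta n_0/D),\qquad y\neq x .
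\]
Let $\chi_x^\Gamma:=\sum_{y\in B_{4n_0}\setminus\Gamma}G_{xy}^\Gamma$ and $\chi^*:=\alpha/(\beta^2(1-\alpha))$. We sum over $y$, and use $\chi^*=\alpha/\beta^2+\alpha\chi^*$ and $\sum_{x'\notin\Gamma\cup\{x\}}S_{xx'}=1-O(n_0/D)$. This gives
\[
|\chi_x^\Gamma-\chi^*|\leq\alpha\max_{x'\in B_1(x)\setminus(\Gamma\cup\{x\})}\bigl|\chi_{x'}^{\Gamma\cup\{x\}}-\chi^*\bigr|+C\eta n_0^{d+1}.
\]
Iterate $n_0-2$ times, starting from $x=0$ and $\Gamma=\emptyset$, and finish with $0\leq\chi_x^\Gamma\leq|B_{4n_0}|$. The result is
\[
|\chi_0^\emptyset-\chi^*|\leq C\eta n_0^{d+1},
\]
uniformly in $R$ and in the weight. The estimate therefore passes to the infinite-volume state. Since $\eta n_0^{d+1}=o(D^{-1/21})$, this and \eqref{eq:tail} prove \eqref{eq:susceptibility}. \qed

\section*{Statement on the Use of Artificial Intelligence}

This paper was written by an AI system. The proofs have not been formally verified.

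\begin{thebibliography}{99}

\bibitem{ASFH} M.~Aizenman, J.~H.~Schenker, R.~M.~Friedrich and D.~Hundertmark, Finite-volume fractional-moment criteria for Anderson localization, \emph{Comm. Math. Phys.} 224 (2001), 219--253.

\bibitem{AT} J.~R.~L.~de Almeida and D.~J.~Thouless, Stability of the Sherrington--Kirkpatrick solution of a spin glass model, \emph{J. Phys. A} 11 (1978), 983--990.

\bibitem{DS} R.~L.~Dobrushin and S.~B.~Shlosman, Constructive criterion for the uniqueness of Gibbs field, in \emph{Statistical Physics and Dynamical Systems}, Birkh\"auser, 1985.

\bibitem{DKP} H.~von Dreifus, A.~Klein and J.~F.~Perez, Taming Griffiths' singularities: infinite differentiability of quenched correlation functions, \emph{Comm. Math. Phys.} 170 (1995), 21--39.

\bibitem{FT} S.~Franz and F.~L.~Toninelli, Finite-range spin glasses in the Kac limit: free energy and local observables, \emph{J. Phys. A} 37 (2004), 7433.

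\bibitem{FZ} J.~Fr\"ohlich and B.~Zegarlinski, The high-temperature phase of long-range spin glasses, \emph{Comm. Math. Phys.} 110 (1987), 121--155.

\bibitem{Guerra} F.~Guerra, Broken replica symmetry bounds in the mean field spin glass model, \emph{Comm. Math. Phys.} 233 (2003), 1--12.

\bibitem{GT02} F.~Guerra and F.~L.~Toninelli, Quadratic replica coupling in the Sherrington--Kirkpatrick mean field spin glass model, \emph{J. Math. Phys.} 43 (2002), 3704.

\bibitem{GT03} F.~Guerra and F.~L.~Toninelli, Some comments on the connection between disordered long range spin glass models and their mean field version, \emph{J. Phys. A} 36 (2003), 10987.

\bibitem{Hachem} W.~Hachem, The SK model with a sparse variance profile: free energy and AMP-based magnetization estimation at high temperature, arXiv:2604.25535.

\bibitem{Indyk} P.~Indyk, Stable distributions, pseudorandom generators, embeddings, and data stream computation, \emph{J. ACM} 53 (2006), 307--323.

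\bibitem{KN1} S.~Kusuoka and S.~Nakajima, A note on Lata{\l}a's argument in SK model, arXiv:2607.23427.

\bibitem{KN2} S.~Kusuoka and S.~Nakajima, A quantitative replica-symmetric bound for Sherrington--Kirkpatrick model in the entire de Almeida--Thouless region, arXiv:2608.23413.

\bibitem{LocalLaw} \emph{The local overlap law for the Edwards--Anderson model in high dimension}, preprint, arXiv:2612.47098.

\bibitem{Lopatto} P.~Lopatto, Replica symmetry up to the de Almeida--Thouless line in the Sherrington--Kirkpatrick model, arXiv:2604.11921, version of September 29, 2026.

\bibitem{MMP} E.~Marinari, J.-C.~Mourrat and G.~Parisi, The Edwards--Anderson model in large dimension, arXiv:2612.39737.

\bibitem{Talagrand} M.~Talagrand, \emph{Mean Field Models for Spin Glasses}, Vols.~I and~II, Springer, 2011.

\bibitem{Toninelli} F.~L.~Toninelli, About the Almeida--Thouless transition line in the Sherrington--Kirkpatrick mean-field spin glass model, \emph{Europhys. Lett.} 60 (2002), 764--767.

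\bibitem{Widman} K.-O.~Widman, H\"older continuity of solutions of elliptic systems, \emph{Manuscripta Math.} 5 (1971), 299--308.

\end{thebibliography}

\end{document}
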